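\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tube}{\mathsf{tube}}

\title{A Short Proof of the Minimax Rates for Homology Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The homology of a manifold can be learned from random points on or near it. For $d$-dimensional
manifolds with condition number $\tau$, Balakrishnan, Rinaldo, Sheehy, Singh and Wasserman found
that the minimax probability of error decays exponentially in $n\tau^d$ under several kinds of
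noise. We give a short, self-contained proof of their rates. The lower bounds compare one sphere
with two. The upper bounds use one Jacobian and a union bound over a fixed grid, and need neither
a union-of-balls reconstruction theorem nor any cleaning of the sample. We also show that their
rate for Gaussian noise is false as stated. We prove it when the sampling density is bounded
above, and also when the noise is smaller by a logarithmic factor.
\end{abstract}

\section{Introduction}

Suppose that $Y_1,\dots,Y_n$ are noisy observations of an unknown $d$-dimensional manifold
$M\subset\R^D$, and that we want the homology $\HH(M)$. The difficulty of this task over a class
$\mathcal Q$ of sampling distributions is measured by the minimax risk
\[
R_n=\inf_{\widehat\HH}\ \sup_{Q\in\mathcal Q}\ Q^n\bigl(\widehat\HH\not\cong\HH(M)\bigr),
\]
or by the sample complexity $n(\epsilon)=\min\{n:R_n\le\epsilon\}$. The main result of
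Balakrishnan, Rinaldo, Sheehy, Singh and Wasserman \cite{brssw} (henceforth BRSSW) gives the rate
of $R_n$ in five settings, as their Theorems 1--5. We keep their numbering.

We prove Theorems 1, 2, 3 and 5 in full. Their Theorem 4, on Gaussian noise, cannot be proved as
stated. Its model has no upper bound on the sampling density, and we show that the sample
complexity can then be of order $\tau^{-2d}$ or more, instead of $\tau^{-d}$. For bounded
densities we prove the claimed rate, over a wider range of noise levels.

The proof is short because $M$ only has to be located to within $\tau/8$. At that accuracy it is
enough to decide, for each point of a fixed grid, whether it is near $M$ or far from $M$. Each
decision compares sample means with a threshold, and the noise model only determines which
functions are averaged. Besides textbook calculus and the homotopy invariance of homology, the
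only result that the five proofs quote is Bernstein's inequality.

\subsection{Related Work}

The upper bounds of BRSSW rest on three tools of Niyogi, Smale and Weinberger (NSW)
\cite{nsw08,nsw11}: a volume estimate obtained by projecting onto a tangent space, a theorem that
a union of balls retracts to $M$, and the removal of sample points with few neighbors. The
retraction theorem has since been extended and sharpened \cite{bcl,attali}. The recent analysis of
clutter noise by Kerber and Razanaparany \cite{kerber} still uses all three kinds of tool.

We borrow several ideas. Reading homology from the map between two offsets is due to Robins
\cite{robins}, Chazal and Lieutier \cite{cl}, and Cohen-Steiner, Edelsbrunner and Harer \cite{ceh};
Lemma~\ref{lem:offsets} is their argument. Combined with a standard covering bound (see
\cite{cglm,aamari}), it is the shortest earlier route we know to the noiseless upper bound. That
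route needs a lower bound on the mass of small balls, usually quoted from NSW. We follow it, but
obtain this bound and every other volume estimate from the Jacobian in Weyl's tube formula
\cite{weyl}. Unions of spheres were used by Balakrishnan, Rinaldo, Singh and Wasserman
\cite{tight}, with a coupon collector argument, to sharpen the prefactor in the noiseless lower
bound. We do not reprove that refinement.

Koltchinskii \cite{kolt} used deconvolution on a net of the ambient space. Genovese et al.\
\cite{gppvw} located a manifold of fixed condition number by counting points in thin slabs
(clutter) and by thresholding a band-limited deconvolution estimate (Gaussian noise). Our test
functions adapt these two ideas to the scale $\tau$. Thresholded kernel estimates and grid counts
are also used for topological inference in \cite{bmt,choi}.

Our contribution is the reduction of all five settings to these few steps, summarized in
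Table~\ref{tab}. We have not seen the non-identifiability example of Section~\ref{sec:tubular} or
the Gaussian counterexample elsewhere.

\begin{table}[ht]
\centering\small
\begin{tabular}{l||p{5.6cm}|p{4.9cm}}
\textbf{Step} & \textbf{BRSSW} & \textbf{This paper}\\ \hline
Lower bounds & smoothly joined discs and annuli & one sphere against two\\
Volumes & NSW projection, packing and covering & one Jacobian\\
Topology & NSW retraction theorems & five nested sets\\
Clutter, Gaussian & cleaning a neighborhood graph & Lemma~\ref{lem:probes}\\
General additive & uniform concentration, resampling, cleaning & Lemma~\ref{lem:probes}
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\emph{Outline.} Section~\ref{sec:model} fixes the model, and Section~\ref{sec:homology} contains
the geometry and topology. Section~\ref{sec:tech} sets up the statistical tools, which
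Section~\ref{sec:rates} applies to each kind of noise. The counterexample is in the Appendix.

\section{Statistical Model}\label{sec:model}

\textbf{Notation.} We write $B_t(x)$ for a closed ball in $\R^D$, and
$\tube_t(S)=\bigcup_{x\in S}B_t(x)$. Lebesgue measure is $|\cdot|$, $d$-dimensional volume is
$\vol$, and $v_k$ is the volume of the unit $k$-ball. We abbreviate $\int g\,dQ$ to $Qg$. The
positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on
$d$, $D$ and the constants $a,V$ below.

\medskip\noindent
\textbf{Manifold Assumptions.} Let $1\le d<D$ and $0<\tau\le1$. The manifold
$M\subset\X=[0,1]^D$ is smooth, compact and without boundary, and $\vol(M)\le V$, where $V$ is the
constant called $C_{D,d}$ in BRSSW. As there, $M$ need not be connected. Its condition number is
at least $\tau$: the map $(x,v)\mapsto x+v$ embeds the set of normal vectors of length less than
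$\tau$. The distribution $P$ on $M$ has a density $p\ge a>0$ with respect to $\vol$.

\medskip\noindent
\textbf{The Noise Models.} The observations are independent with law $Q$. The class $\mathcal Q$
is obtained by letting $M$ and $P$ vary in one of the following.
\begin{itemize}
\item \emph{Noiseless.} $Q=P$.
\item \emph{Clutter.} $Q=(1-\pi)U+\pi P$, with $U$ uniform on $\X$ and $0<\pi\le1$.
\item \emph{Tubular.} $Q$ is uniform on $\tube_\sigma(M)$, with $\sigma>0$.
\item \emph{Additive.} $Q=P\star\Phi$. Either $\Phi=N(0,\sigma^2I)$, or $\tau$ is fixed and $\Phi$
is a known distribution whose characteristic function has no zeros.
\end{itemize}
The \emph{resolution} is $\tau_n=\inf\{\tau:R_n\le\epsilon\}$.

\section{Homology}\label{sec:homology}

We use singular homology, with any coefficients. For a Borel set $A\subset M$ let
\[
N_s(A)=\{x+v:\ x\in A,\ v\perp T_xM,\ |v|\le s\}.
\]
The next lemma is all the geometry that the upper bounds need.

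\begin{lemma}[Tubes]\label{lem:tube}
Let $0<s\le\tau/2$.
\begin{enumerate}
\item[(a)] $\tube_s(M)=N_s(M)$, and this set deformation retracts to $M$.
\item[(b)] $|N_s(A)|$ lies between $(1/2)^d$ and $(3/2)^d$ times $v_{D-d}\,s^{D-d}\vol(A)$.
\item[(c)] $\vol(M\cap B_t(x))\ge c_1t^d$ for $x\in M$ and $0<t\le\tau$, where $c_1=c_1(d,D)>0$.
Also $\vol(M\cap B_\tau(z))\le C\tau^d$ for all $z\in\R^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The segment from any point to a nearest point of $M$ is normal to $M$. So
$\tube_s(M)=N_s(M)$, and by injectivity $x$ is the nearest point to $x+v$ whenever $v$ is normal
at $x$ and $|v|<\tau$. Shrinking $v$ to $0$ proves (a).

Let $W_v$ be the shape operator, which is symmetric on $T_xM$ and linear in $v$. The Jacobian of
$(x,v)\mapsto x+v$ is $\det(I-W_v)$, and $I-W_v$ is also the Hessian at $x$ of the function
$\frac12|x+v-\cdot\,|^2$ on $M$ (see \cite[\S6]{milnor}). Since $x$ minimizes that function,
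$I-W_v\succeq0$ for all $|v|<\tau$. By linearity, the eigenvalues of $W_v$ lie in
$[-\frac12,\frac12]$ when $|v|\le\tau/2$. A change of variables gives (b).

For (c), apply (b) to the inclusions
\[
B_{t/2}(x)\subset N_{t/2}(M\cap B_t(x)),\qquad N_{\tau/2}(M\cap B_\tau(z))\subset B_{2\tau}(z).
\]
The first holds because a point of $B_{t/2}(x)$ is within $t/2$ of its nearest point in $M$.
\end{proof}

In particular,
\begin{equation}\label{eq:mass}
P(B_t(x))\ge c_1a\,t^d\qquad(x\in M,\ 0<t\le\tau).
\end{equation}

From now on $r=\tau/8$. Call a set $S$ \emph{accurate} if $S\subset\tube_r(M)$ and
$M\subset\tube_r(S)$. Each of our estimators selects a finite set $S$ and returns
\[
\widehat\HH(S)=\text{image of the map }\HH(\tube_r(S))\to\HH(\tube_{3r}(S))
\text{ induced by inclusion}.
\]
This is a persistent homology group of the \v Cech filtration of $S$.

\begin{lemma}[Two offsets]\label{lem:offsets}
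If $S$ is accurate, then $\widehat\HH(S)\cong\HH(M)$.
\end{lemma}

\begin{proof}
We have
\[
M\subset\tube_r(S)\subset\tube_{2r}(M)\subset\tube_{3r}(S)\subset\tube_{4r}(M).
\]
By Lemma~\ref{lem:tube}(a), the inclusions of the first set in the third and of the third in the
fifth induce isomorphisms. So in homology the second set maps onto the third, and the third maps
injectively into the fourth. Hence $\widehat\HH(S)\cong\HH(\tube_{2r}(M))\cong\HH(M)$.
\end{proof}

\section{Techniques}\label{sec:tech}

\subsection{Techniques for lower bounds}\label{sec:lower}

We use Le Cam's two-point argument in the following form.

\begin{lemma}\label{lem:lecam}
Let $Q_1,Q_2\in\mathcal Q$ come from manifolds $M_1,M_2$ with different homology. If
$Q_1,Q_2\ge\nu$ for a measure $\nu$ of total mass $1-w\ge\frac12$, then $R_n\ge\frac12e^{-2nw}$.
\end{lemma}

\begin{proof}
On every sample, an estimator is wrong for $M_1$ or for $M_2$. Since $Q_1^n,Q_2^n\ge\nu^n$, its
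two error probabilities sum to at least $(1-w)^n\ge e^{-2nw}$.
\end{proof}

If $Q_1=Q_2$, the model is \emph{non-identifiable} and no amount of data separates $M_1$ from
$M_2$. BRSSW record this case by the convention $R_n=1$, $n(\epsilon)=\infty$.

All our examples are finite unions of round $d$-spheres. If the radii are at least $\tau$ and the
spheres are at least $2\tau$ apart, then the union has condition number at least $\tau$. Indeed
each sphere does, and their open $\tau$-neighborhoods are disjoint.

Put the origin at the center of $\X$. Let $\Sigma_s$ be the sphere of radius $s$ about the origin
in $\R^{d+1}\times\{0\}$, and let $\Lambda_s$ be its uniform distribution. Fix $0<\rho\le\frac12$
with $2\vol(\Sigma_\rho)\le\min(V,1/a)$, and let $\tau_0=\rho/6$. This depends only on $a,d,V$, and
only on $a,d$ if $V\ge1$. For $\tau\le\tau_0$ define
\begin{equation}\label{eq:pair}
M_1=\Sigma_\rho,\quad M_2=\Sigma_\rho\cup\Sigma_\tau,\qquad
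P_1=\Lambda_\rho,\quad P_2=(1-w)\Lambda_\rho+w\Lambda_\tau,
\end{equation}
where $w=a\vol(\Sigma_\tau)\le\min(\frac12,C\tau^d)$. Both manifolds are in the model, and they
have different numbers of components. Both densities lie between $a$ and
$b_0=1/\vol(\Sigma_\rho)$.

\subsection{Techniques for upper bounds}

For $0<h\le1$, fix a grid $Z_h$ of at most $Ch^{-D}$ points with $\X\subset\tube_h(Z_h)$. A union
bound over such a grid produces a factor $\tau^{-D}$. This is harmless, because $R_n\le1$ gives
$R_n\le R_n^{d/D}$. Thus for $K\ge1$,
\begin{equation}\label{eq:power}
R_n\le K\tau^{-D}e^{-u}\quad\Longrightarrow\quad R_n\le K\tau^{-d}e^{-ud/D}.
\end{equation}

A \emph{probe} is a pair $(z,g)$ consisting of a point $z\in\R^D$ and a measurable function
$g:\R^D\to\R$. A large sample mean of $g$ will be evidence that $z$ is near $M$.

\begin{lemma}[Probes]\label{lem:probes}
Fix $m$ probes and numbers $\mu,L>0$. Suppose that for every $M$ and $Q$ in the model:
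\begin{enumerate}
\item[(i)] for each $x\in M$, some probe has $|z-x|\le r$ and $Qg\ge3\mu$;
\item[(ii)] every probe with $\dist(z,M)>r$ has $Qg\le\mu$;
\item[(iii)] every probe has $|g|\le L$ and $Qg^2\le L\max(\mu,Qg)$.
\end{enumerate}
Then $R_n\le m\,e^{-n\mu/(8L)}$. Indicator functions always satisfy (iii) with $L=1$.
\end{lemma}

\begin{proof}
Let $S$ consist of the points $z$ of those probes with $\frac1n\sum_ig(Y_i)\ge2\mu$. By (i) and
(ii), $S$ is accurate unless some probe with $t:=|Qg-2\mu|\ge\mu$ has its sample mean on the wrong
side of $2\mu$. Bernstein's inequality \cite{blm} says that the mean of $n$ i.i.d.\ variables in
$[-L,L]$ with variance $v$ deviates from its expectation by at least $t$, in a given direction,
with probability at most $\exp\{-nt^2/(2v+4Lt/3)\}$. Here $v\le L(2\mu+t)\le3Lt$, so this is at
most $e^{-n\mu/(8L)}$. Sum over the probes and apply Lemma~\ref{lem:offsets}.
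\end{proof}

For additive noise the probes come from deconvolution. Fix a smooth even function $\chi\ge0$ on
$\R^D$, supported in $B_{1/2}(0)$, with integral $2$. Put $\kappa=\chi\star\chi$ and
\[
k(u)=\int e^{it\cdot u}\kappa(t)\,dt=\Bigl(\int\cos(t\cdot u)\chi(t)\,dt\Bigr)^2 .
\]
Then $k$ is a nonnegative Schwartz function, and $k\ge(2\cos1)^2>1$ on $B_2(0)$. If the
characteristic function $\varphi$ of $\Phi$ has no zeros, define the bounded function
\begin{equation}\label{eq:psi}
\psi_h(y)=\operatorname{Re}\int e^{it\cdot y/h}\,\frac{\kappa(t)}{\varphi(t/h)}\,dt .
\end{equation}
By Fubini's theorem, $\int\psi_h(y+\xi)\,d\Phi(\xi)=k(y/h)$.

\begin{lemma}[Deconvolution]\label{lem:decon}
In the additive model, suppose that $P(B_\tau(z))\le\beta\tau^d$ for all $P$ and $z$. There is an
$\eta\in(0,\frac18]$, depending only on $a,d,D,\beta$, such that with $h=\eta\tau$ and
$3\mu=c_1ah^d$ the probes $(z,\psi_h(\cdot-z))$, $z\in Z_h$, satisfy (i) and (ii).
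\end{lemma}

\begin{proof}
The probe at $z$ has $Qg=\int k((y-z)/h)\,dP(y)$. Given $x\in M$, choose $z\in Z_h$ within $h$ of
$x$. Then $Qg\ge P(B_h(x))\ge3\mu$ by \eqref{eq:mass}, which is (i).

Summing over a tiling of $\R^D$ by cubes of diameter $\tau$ gives, for every $z\in\R^D$,
\begin{equation}\label{eq:envelope}
\int(1+|y-z|/\tau)^{-D-1}\,dP(y)\le C\beta\tau^d .
\end{equation}
For $|y-z|>r$ we have
$k((y-z)/h)\le C(h/|y-z|)^{D+1}\le C\eta^{D+1}(1+|y-z|/\tau)^{-D-1}$. So $\dist(z,M)>r$ implies
$Qg\le C\beta\eta^{D+1}\tau^d$. For small $\eta$ this is at most $\mu=c_1a\eta^d\tau^d/3$.
\end{proof}

\section{Minimax Rates}\label{sec:rates}

The statement $R_n\asymp^*e^{-n\pi\tau^d}$ in BRSSW stands, as their proofs show, for bounds of
the form
\begin{equation}\label{eq:rate}
\tfrac12\,e^{-Cn\pi\tau^d}\ \le\ R_n\ \le\ K\tau^{-d}\,e^{-cn\pi\tau^d}.
\end{equation}
Outside the clutter model, $\pi=1$ and $K$ is a constant. Their rates for the sample complexity and
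the resolution follow by solving \eqref{eq:rate} for $n$ and for $\tau$. Namely, for
$\epsilon\le\frac14$,
\[
\frac{c\log(1/\epsilon)}{\pi\tau^d}\le n(\epsilon)\le\frac{C\log(K/(\tau\epsilon))}{\pi\tau^d},
\qquad\text{and for large $n$,}\quad
\frac{c\log(1/\epsilon)}{n\pi}\le\tau_n^d\le\frac{C\log(n/\epsilon)}{n\pi}.
\]
(In the last inequality we use that $K\tau^{-d}\le Cn$ at the stated value of $\tau$ once $n$ is
large. Any noise level $\sigma$ is kept in its permitted range as $\tau$ varies.) It therefore
suffices to prove \eqref{eq:rate}. Each lower bound below is an application of
Lemma~\ref{lem:lecam} to the pair \eqref{eq:pair}, and each upper bound is put in its final form by
\eqref{eq:power}.

\subsection{Noiseless Case}

\begin{theorem}\label{thm:noiseless}
In the noiseless model, \eqref{eq:rate} holds for all $\tau\le\tau_0$ and all $n$.
\end{theorem}

\paragraph{Lower Bound.} Take $\nu=(1-w)\Lambda_\rho$.

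\paragraph{Upper Bound.} Let $S$ be the sample. We use only two facts:
\begin{equation}\label{eq:two}
S\subset\tube_r(M),\qquad Q(B_{r/4}(x))\ge c\tau^d\ \text{ for all }x\in M .
\end{equation}
The second is \eqref{eq:mass}. For each $z\in Z_{r/4}$ within $r/4$ of $M$, the sample therefore
misses $B_{r/2}(z)$ with probability at most $e^{-cn\tau^d}$. If it misses none of these balls, it
is accurate. By Lemma~\ref{lem:offsets}, $R_n\le C\tau^{-D}e^{-cn\tau^d}$. \qed

\subsection{Clutter Noise}

\begin{theorem}\label{thm:clutter}
In the clutter model, \eqref{eq:rate} holds for all $\tau\le\tau_0$, all $0<\pi\le1$ and all $n$,
with $\log K=C\bigl(1+\tau^D\pi^{-D/(D-d)}\bigr)$.
\end{theorem}

\paragraph{Lower Bound.} Take $\nu=(1-\pi)U+\pi(1-w)\Lambda_\rho$, which has mass $1-\pi w$.

\paragraph{Upper Bound.} Let $3\mu=\pi c_1a(r/4)^d$. Tile $\R^D$ by cubes of diameter
$\delta=c_2\min(\tau,\pi^{1/(D-d)})$, where $c_2\le\frac1{32}$, so that $\delta\le r/4$. The probes
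are all pairs $(z,\mathbf 1_A)$ in which $z\in Z_{r/4}$ and $A\subset B_r(z)$ is a union of tiles
with $|A|\le\mu$. There are at most $C\tau^{-D}2^{C(\tau/\delta)^D}\le K\tau^{-D}$ of them.

If $\dist(z,M)>r$, then $A$ misses $M$, so $Q(A)\le|A|\le\mu$. This is (ii). For (i), let
$x\in M$, choose $z\in Z_{r/4}$ within $r/4$ of $x$, and let $A$ be the union of the tiles that
meet $M\cap B_{r/4}(x)$. Then $A\subset B_r(z)$, and $Q(A)\ge3\mu$ by \eqref{eq:mass}. Also
$A\subset N_\delta(M\cap B_\tau(x))$, so Lemma~\ref{lem:tube} gives
$|A|\le C\tau^d\delta^{D-d}\le Cc_2\pi\tau^d$. For a small constant $c_2$ this is at most $\mu$, so
$(z,\mathbf 1_A)$ is a probe. Lemma~\ref{lem:probes} now gives $R_n\le K\tau^{-D}e^{-n\mu/8}$. \qed

\begin{remark}
The proof in BRSSW needs the signal in a ball to outweigh the clutter, which means
$\pi\ge c\tau^{D-d}$. In that range $K$ is a constant. For smaller $\pi$ we still obtain the
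exponent $n\pi\tau^d$, with $K$ bounded in terms of $\pi$. In Theorems~\ref{thm:noiseless}
and~\ref{thm:clutter}, the proofs also show that both exponents are linear in $a$.
\end{remark}

\subsection{Tubular Noise}\label{sec:tubular}

\begin{theorem}\label{thm:tubular}
In the tubular model the following hold.
\begin{enumerate}
\item If $\sigma\ge2\tau$ and $\tau\le\tau_1(d,D,V)$, the model is non-identifiable.
\item If $\sigma\le\tau/8$ and $\tau\le\tau_0$, then \eqref{eq:rate} holds for all $n$.
\end{enumerate}
\end{theorem}

The bound $\tau_1$ only ensures that the examples fit in the model. Some such bound is implicit in
BRSSW, since the model is empty for large $\tau$.

\paragraph{Lower Bound.} (1) Write $y=(y',y'')\in\R^{d+1}\times\R^{D-d-1}$ and
$F(y)=(|y'|,y'')\in\R^{D-d}$. For $u\in\R^{D-d}$ with $u_1>0$, the fiber $F^{-1}(u)$ is a round
$d$-sphere of radius $u_1$, and its distance from $y$ is $|F(y)-u|$. Its $\sigma$-tube is therefore
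$\{y:|F(y)-u|\le\sigma\}$.

Let $o=(3\tau,0,\dots,0)\in\R^{D-d}$. Let $G$ be a maximal set of points at distance exactly $2\tau$
from $o$ and at least $2\tau$ from each other. The manifolds $F^{-1}(G)$ and $F^{-1}(G\cup\{o\})$
consist of a bounded number of spheres, with radii in $[\tau,5\tau]$, at least $2\tau$ apart and
inside $B_{5\tau}(0)$. So both are in the model for small $\tau$, and they have different numbers
of components.

Their tubes are equal. Indeed, suppose that $q\in\R^{D-d}$ has $t=|q-o|\le\sigma$. By maximality,
some $u\in G$ has $u-o$ within $60^\circ$ of $q-o$ (if $t=0$, take any $u\in G$). Then
\[
|q-u|^2\le t^2-2\tau t+4\tau^2\le\max(t,2\tau)^2\le\sigma^2 ,
\]
so the extra sphere adds nothing to the tube.

(2) The $\sigma$-tubes of $\Sigma_\rho$ and $\Sigma_\tau$ are disjoint. Hence $Q_2\ge(1-w')Q_1$ with
$w'=|\tube_\sigma(\Sigma_\tau)|/|\tube_\sigma(M_2)|$. Lemma~\ref{lem:tube}(b) gives
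$w'\le(3\tau/\rho)^d\le\frac12$. Take $\nu=(1-w')Q_1$.

\paragraph{Upper Bound.} Since $\sigma\le r$, the sample lies in $\tube_r(M)$. For $x\in M$, the set
$B_{r/4}(x)\cap\tube_\sigma(M)$ contains $N_{\sigma/8}(M\cap B_{r/8}(x))$. By Lemma~\ref{lem:tube}
this has measure at least $c\sigma^{D-d}\tau^d$, while $|\tube_\sigma(M)|\le C\sigma^{D-d}V$. So
\eqref{eq:two} holds and the noiseless proof applies. \qed

\subsection{Additive Noise}

For Gaussian noise, BRSSW assert the noiseless rate whenever $8\sqrt D\,\sigma<\tau$.
Proposition~\ref{prop:false} in the Appendix refutes this. Either of the following changes repairs
the statement, and the first covers their whole range of $\sigma$.

\begin{theorem}\label{thm:gauss}
Let $\Phi=N(0,\sigma^2I)$ and $\tau\le\tau_0$. Then \eqref{eq:rate} holds for all $n$ in each of
these cases.
\begin{enumerate}
\item $\sigma\le\tau$, and the densities also satisfy $p\le b$ for a fixed $b\ge b_0$. The constants
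may depend on $b$.
\item $\sigma\le c_0\tau/\sqrt{\log(2/\tau)}$ for a small constant $c_0$, with no upper bound on $p$.
\end{enumerate}
\end{theorem}

\paragraph{Lower Bound.} Take $\nu=(1-w)\Lambda_\rho\star\Phi$.

\paragraph{Upper Bound.} (1) By Lemma~\ref{lem:tube}(c), Lemma~\ref{lem:decon} applies with
$\beta=Cb$. It gives $C\tau^{-D}$ probes satisfying (i) and (ii) with $\mu=c\tau^d$. Since
$\sigma/h\le1/\eta$, the compactly supported function
$\kappa(t)/\varphi(t/h)=\kappa(t)e^{\sigma^2|t|^2/(2h^2)}$ has all derivatives of order at most
$D+1$ bounded by a constant. Integrating by parts in \eqref{eq:psi} gives
\[
|\psi_h(y)|\le C(1+|y|/h)^{-D-1}\le C(1+|y|/\tau)^{-D-1}.
\]
As $Q$ is an average of translates of $P$, it also satisfies \eqref{eq:envelope}. So every probe
has $|g|\le C$ and $Qg^2\le C\tau^d$. Thus (iii) holds with a constant $L$, and
Lemma~\ref{lem:probes} applies.

(2) Use the probes $(z,\mathbf 1_{B_{r/2}(z)})$, $z\in Z_{r/4}$, with $6\mu=c_1a(r/8)^d$. A union
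bound over coordinates shows that the noise has length more than $r/8$ with probability
$\gamma\le2De^{-r^2/(128D\sigma^2)}$. For small $c_0$ we get $\gamma\le\min(\mu,\frac12)$. A probe
within $r/4$ of $x\in M$ has $Qg\ge(1-\gamma)P(B_{r/8}(x))\ge3\mu$. A probe farther than $r$ from $M$
has $Qg\le\gamma\le\mu$. Apply Lemma~\ref{lem:probes}. \qed

\subsubsection{Deconvolution}

\begin{theorem}\label{thm:decon}
Fix $\tau\le\tau_0$ and a distribution $\Phi$ whose characteristic function has no zeros. Then
$\frac12e^{-Cn}\le R_n\le Ce^{-cn}$, with constants that may also depend on $\tau$ and $\Phi$. In
particular $n(\epsilon)$ is of order $\log(1/\epsilon)$.
\end{theorem}

The hypothesis on $\Phi$ is Assumption 1 of BRSSW, without the requirement of a symmetric density.
The condition $\tau\le\tau_0$ is used only for the lower bound, where it is also implicit in their
proof.

\paragraph{Lower Bound.} Again take $\nu=(1-w)\Lambda_\rho\star\Phi$.

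\paragraph{Upper Bound.} Apply Lemma~\ref{lem:decon} with $\beta=\tau^{-d}$. Condition (iii) holds
with $L=\max(\|\psi_h\|_\infty,\|\psi_h\|_\infty^2/\mu)$. None of $m,\mu,L$ depends on $n$, so
Lemma~\ref{lem:probes} gives the result. \qed

\section{Conclusion}

The minimax rates for homology inference follow from two spheres, the Jacobian of the normal map,
and finitely many threshold tests. We have aimed at a short proof rather than a practical method.
The constants depend on $D$, and the estimators for clutter and additive noise scan a grid in the
ambient cube, which BRSSW avoid. We have not determined the exact Gaussian rate when $\sigma$ is
proportional to $\tau$ and the density is unbounded.

\appendix
\section{Appendix: Gaussian Noise with Unbounded Densities}

Nothing above depends on this section. It shows that the noise from a small, heavy component can
hide a light component next to it.

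\begin{proposition}\label{prop:false}
Fix $\lambda>0$. In the Gaussian model with $\sigma=\lambda\tau$, $\tau\le\tau_0$ and no upper
bound on $p$,
\[
R_n\ge\tfrac14\exp\bigl(-Ce^{16/\lambda^2}n\tau^{2d}\bigr)\qquad\text{for all }n.
\]
\end{proposition}

\begin{proof}
Let $w=a\vol(\Sigma_{3\tau})\le\min(\frac12,C\tau^d)$. As in Section~\ref{sec:lower}, the
distributions $P_1=\Lambda_\tau$ and $P_2=(1-w)\Lambda_\tau+w\Lambda_{3\tau}$ are in the model, and
their manifolds have different homology. Put $Q_i=P_i\star\Phi$. The $\chi^2$ divergence is jointly
convex, and between $N(x,\sigma^2I)$ and $N(x',\sigma^2I)$ it equals $e^{|x-x'|^2/\sigma^2}-1$.
Points of the two spheres are at most $4\tau$ apart, so
\[
\mathrm{KL}(Q_2\|Q_1)\le\chi^2(Q_2\|Q_1)
=w^2\,\chi^2(\Lambda_{3\tau}\star\Phi\,\|\,\Lambda_\tau\star\Phi)\le w^2e^{16/\lambda^2}.
\]
By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov}, the two error probabilities of any
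test between $Q_1^n$ and $Q_2^n$ sum to at least $\frac12\exp\{-n\,\mathrm{KL}(Q_2\|Q_1)\}$.
\end{proof}

With $\lambda=1/(9\sqrt D)$ the hypothesis $8\sqrt D\,\sigma<\tau$ holds, and yet
$n(\epsilon)\ge c\tau^{-2d}\log(1/(4\epsilon))$. This exceeds the rate
$\tau^{-d}\log(1/\epsilon)$ of Theorem 4 in BRSSW by a power of $\tau$. The step that fails in their
proof is the bound on the mass of a ball far from $M$ (their $\beta_s$). It multiplies a Gaussian
tail probability by the volume of the ball, and the volume factor is not justified.

\end{document}
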